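# Program Evaluation when the Covariates are Hidden in the Image

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rambachan, Singh and Viviano identify treatment effects from satellite images by modeling the image as a consequence of the outcome, given observed covariates. Images also record causes of the outcome, such as terrain and roads. We ask whether the effect remains identified when the necessary covariates are an unknown function of a single post-treatment image. For binary outcomes it does, under a restriction on sample selection and a shape restriction that covers logit, probit and constant-effect models. The hidden covariate may have any dimension and any distribution. The identifying formula is a linear quantile regression of the predicted outcome on the predicted treatment odds, and it also recovers the distribution of conditional effects. Without the shape restriction, we give the sharp identified set as the range of an optimal transport problem. The plug-in estimator is as accurate as the predictions it uses, up to a logarithm and sampling error. No estimator can improve on this dependence by more than that logarithm.

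Keywords: Causal inference, data fusion, quantile regression, satellite images.

## 1 Introduction

Field experiments are increasingly evaluated with satellite images instead of surveys. Rambachan et al. (2025) give this practice a formal basis. In their leading case, the distribution of the image given the outcome and observed covariates is the same in three groups: the treated arm, the control arm, and an auxiliary sample with measured outcomes. The treatment effect is then a ratio of two contrasts.

An image also records causes of the outcome. Poverty changes roofs, but rivers, roads and terrain change poverty, and all appear in the same picture. A researcher who had these features as covariates would condition on them. Often they are available only inside an embedding of a picture taken after the program. In the Smartcard application of Rambachan et al., treatment began in 2010 and the remotely sensed data date from 2012 to 2020. Can one adjust for covariates that are in the image without knowing which part of the image they are?

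Ignoring them is costly. Suppose that geography explains half the variance of the outcome, and that in each type of geography the rest of the image explains a tenth of what remains. The ratio formula, applied to predicted outcomes, then recovers 18% of the effect.

Our main contribution is a formula that makes the adjustment. Let $\eta$ be the probability of the outcome given the image among controls. Let $1+Z$ be the likelihood ratio of treated to control images. Regress $\eta$ on $Z$ among controls at each quantile $u$, obtaining an intercept $\alpha(u)$ and a slope $\beta(u)$. Then the average treatment effect is

$$\theta=\int_0^1\frac{\alpha(u)\{1-\alpha(u)\}}{\beta(u)}\,du .$$

The reason is geometric. Units that share a value of the hidden covariate lie on one line in the $(Z,\eta)$ plane, and randomization makes $Z$ average to zero on each line. A shape restriction on treatment effects keeps the lines from crossing. Quantile regression recovers exactly such families of lines.

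Our secondary contribution is to determine how accurately $\theta$ can be estimated. Prediction errors of average size $\epsilon$ move the estimate by $O\{\epsilon\log(1/\epsilon)\}$, with no smoothness condition on the hidden covariate. Every estimator can be made to err by a constant times $\epsilon$. Thus the assumption that covariates are observed can be dropped, but the freedom from rate conditions in Rambachan et al. is lost with it.

### 1.1 Related Work

Rambachan et al. (2025), including their June 2026 revision, state stability conditional on observed covariates. Their binary-outcome model without direct effects is the special case of ours in which the hidden covariate is constant. Shadow variable and proxy methods require the researcher to say which variable plays which role (Miao and Tchetgen Tchetgen, 2016; Alabdulmohsin et al., 2022). Jerzak et al. (2022) use images to adjust for confounded treatments when outcomes are observed.

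In machine learning, stability given the label and some of the features is called sparse joint shift. Chen et al. (2022) take these features to be a few coordinates. Tasche (2023, Theorem 4.7) allows general functions of the features, and shows that two candidate functions give the same answer if a rank condition holds conditional on both. When the candidates are unrestricted, two of them can jointly determine the image, and the condition fails. Section 3.2 gives an example. A constant odds ratio alone does not identify the frequency of a binary label either (Tasche, 2022, Proposition 2). Our additional source of information is that randomization balances the hidden covariate. To our knowledge, point identification with an unrestricted hidden covariate is new.

We borrow several tools. The linear identity in Lemma 1 is standard for label shift (Saerens et al., 2002; Tasche, 2023). Carlier et al. (2016, Section 4.2) show that the regression quantiles of Koenker and Bassett (1978) correspond to monotone random coefficients with a mean-independent regressor. That idea is the core of the proof of Theorem 1. They assume continuous coefficients and no mass on any line, which would exclude the model of Rambachan et al., so we prove the version we need. Our lower bound uses the structure-agnostic framework of Balakrishnan et al. (2023).

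## 2 Model and Assumptions

### 2.1 Goal: Identification with Hidden Covariates

Units are independent and identically distributed. In the experimental sample ($S=e$) the researcher observes a binary treatment $D$ and an image $R$. In the observational sample ($S=o$) the researcher observes a binary outcome $Y$ and an image $R$. Write $P_0$, $P_1$ and $P_o$ for the laws of $(R,Y)$ in the control arm, the treated arm and the observational sample. Expectations and variances carry the same subscripts. The target is

$$\theta:=\mathbb E\{Y(1)-Y(0)\mid S=e\}.$$

We suppress observed covariates; the identification results apply conditional on them.

**Definition 1** (Hidden covariate). The hidden covariate is $W=\phi(R)$, where $\phi$ is an unknown measurable map between standard Borel spaces.

Let $m_d(w):=\Pr\{Y(d)=1\mid W=w,S=e\}$ and $m_o(w):=\mathbb E_o(Y\mid W=w)$. Let $\tau:=m_1-m_0$ be the conditional effect, and let $v:=m_0(1-m_0)$.

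We use three functions of the image:

$$\eta_o:=\mathbb E_o(Y\mid R),\qquad Z:=\frac{dP_1^R}{dP_0^R}(R)-1,\qquad \Lambda:=\log\frac{dP_0^R}{dP_o^R}(R),$$

where the superscript denotes the marginal law of $R$. The density ratios exist under the assumptions below. By Bayes' rule, these functions are transformations of the three predictions in Rambachan et al.: those of the outcome, the treatment and the sample indicator. For example, $1+Z$ is the odds of treatment given the image, divided by the unconditional odds. Finally, let $\eta:=\mathbb E_0(Y\mid R)$, which is not directly observed.

### 2.2 Main Assumptions: Stability and Ordered Effects

**Assumption 1** (Randomization). In the experiment, $Y=Y(D)$ and $D$ is independent of $\{W,Y(0),Y(1)\}$. Each of the three groups has positive probability.

**Assumption 2** (Stability given the hidden covariate).

i. Stability: the law of $R$ given $(W,Y)$ is the same under $P_0$, $P_1$ and $P_o$.

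ii. Overlap: the law of $W$ under $P_0$ has a density $g$ with respect to its law under $P_o$, and $\mathbb E_0|\log g(W)|<\infty$.

iii. Relevance: $\operatorname{Var}_o(\eta_o\mid W)>0$ almost surely.

Thus $W$ is a pre-treatment characteristic that remains visible after treatment. It may affect the outcome, and it may change how the outcome appears in the image. Relevance says that the image reveals something about the outcome beyond $W$. It implies $0<m_o(W)<1$.

**Assumption 3** (Sample selection). For an unknown constant $\rho>0$, $m_0(W)=T_\rho\{m_o(W)\}$ almost surely, where $T_s(t):=st/(1-t+st)$ multiplies the odds of $t$ by $s$.

If observational units are untreated, this allows the odds of selection to be an arbitrary function of $W$ times an arbitrary function of $Y(0)$. The simplest case is a random sample of untreated units, for which $P_o=P_0$.

Define the risk ratios of success and of failure,

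$$a(w):=\frac{m_1(w)}{m_0(w)},\qquad b(w):=\frac{1-m_1(w)}{1-m_0(w)}.$$

**Assumption 4** (Ordered effects). For all $w,w'$ in a set of $P_0$-probability one,
$$\{a(w)-a(w')\}\{b(w)-b(w')\}\ge0 .$$

For a beneficial program, the typical pattern is as follows. Where success is rare, the program multiplies successes by more. Where success is common, it removes a larger share of failures.

**Example 1** (Threshold crossing). Let $Y(d)=1\{\varepsilon\le h(W)+\delta d\}$, where $\varepsilon$ is independent of $W$ with distribution function $0<F<1$. Suppose $\log F$ and $\log(1-F)$ are concave, as for logit and probit. Then $\log a$ and $\log b$ are increments of concave functions from $h$ to $h+\delta$. Both are therefore monotone in $h$, in the same direction, and Assumption 4 holds. The researcher need not know $h$, $\delta$ or $F$. ▲

**Example 2** (Constant effects). If $\tau$ is constant, then $a=1+\tau/m_0$ and $b=1-\tau/(1-m_0)$ move in the same direction as $m_0$ varies. Assumption 4 also holds if either risk ratio is constant. ▲

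When $W$ is constant, Assumption 4 is vacuous and Assumption 3 requires only $0<m_0<1$.

## 3 Main Result: Identification

We first quantify the bias from ignoring the hidden covariate, and then remove it. All proofs are in the appendices.

### 3.1 The Ratio Formula may Remain Attenuated

The two-step method compares predicted outcomes across arms. Its estimand is $\tilde\theta:=\mathbb E_1\eta_o-\mathbb E_0\eta_o$. For a representation $H$ of the image, the ratio formula of Rambachan et al. (2025, Corollary 1) is

$$\theta_H:=\frac{\mathbb E_1H-\mathbb E_0H}{\mathbb E_o(H\mid Y=1)-\mathbb E_o(H\mid Y=0)}.$$

Let $\lambda:=\operatorname{Var}_0\{m_0(W)\}/\operatorname{Var}_0(Y)$ be the share of outcome variance explained by $W$. Let $\kappa(W):=\operatorname{Var}_0(\eta\mid W)/v(W)$ be the share of the remainder explained by the image.

**Proposition 1** (Bias from a hidden covariate). Suppose Assumptions 1 and 2 hold, and $P_o=P_0$.

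i. If $\kappa$ is constant, then $\tilde\theta=\kappa\theta$ and $\theta_\eta=\kappa\theta/\{\lambda+(1-\lambda)\kappa\}$.

ii. If $P_1^R-P_0^R=t\{P_o^R(\cdot\mid Y=1)-P_o^R(\cdot\mid Y=0)\}$ for a constant $t$, then $t=\theta$.

Geography makes the image a better predictor of the outcome without making it more responsive to treatment. The denominator of $\theta_\eta$ credits the image for both.

The equation in part (ii) is the conditional moment restriction of Rambachan et al. Bias from a hidden covariate therefore always violates their overidentifying restrictions. Our results say how to proceed when those restrictions are rejected.

### 3.2 Example: Balance Alone does not Reveal the Covariate

Two terrains are equally likely, and $P_o=P_0$.

- Terrain A has $(m_0,m_1)=(1/4,1/2)$. It produces image 2 with probability $7/8$ if $Y=1$ and $3/8$ if $Y=0$, and otherwise produces image 1.
- Terrain B has $(m_0,m_1)=(1/2,3/4)$. It produces image 4 with probability $3/4$ if $Y=1$ and $1/4$ if $Y=0$, and otherwise produces image 3.

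The researcher knows only Table 1.

*Table 1: Observable quantities in the example.*

| Image | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Control frequency | 4/16 | 4/16 | 4/16 | 4/16 |
| Treated frequency | 3/16 | 5/16 | 3/16 | 5/16 |
| $Z$ | −1/4 | 1/4 | −1/4 | 1/4 |
| $\eta$ | 1/16 | 7/16 | 4/16 | 12/16 |

Here $\theta=0.25$, while $\tilde\theta\approx0.05$ and $\theta_\eta\approx0.20$.

One might try to define $W$ as the part of the image that is balanced across arms. But the partition $\{1,4\},\{2,3\}$ is as balanced as the true partition $\{1,2\},\{3,4\}$. It fits the data exactly and implies an effect of about $0.39$. This is the non-uniqueness of maximal ancillary statistics (Basu, 1964). The two partitions differ in one visible way: in the $(Z,\eta)$ plane, the segments joining the false pairs cross.

### 3.3 Main Result: A Quantile Regression Formula

**Lemma 1** (Hidden strata are balanced lines). Under Assumptions 1–3, $P_0$-almost surely, $\eta=T_\rho(\eta_o)$, $\operatorname{Var}_0(\eta\mid W)>0$, and

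$$1+Z=a(W)\eta+b(W)(1-\eta),\qquad \mathbb E_0(Z\mid W)=0. \tag{1}$$

The first equation can be written as $Z=\tau(W)\{\eta-m_0(W)\}/v(W)$.

If images have the same law in both arms, then $Z=0$. Lemma 1 then gives $\tau(W)=0$, so $\theta=0$. We turn to the other case.

**Lemma 2** (Correcting for selection). Suppose Assumptions 1–4 hold and $P_1^R\ne P_0^R$. Then $\tau(W)$ is almost surely positive or almost surely negative. Moreover, $\rho$ is the unique positive root of

$$\Phi(s):=\mathbb E_0\big[Z\{\log(1-\eta_o+s\eta_o)-\Lambda\}\big].$$

At the true $\rho$, the term in braces is a function of $W$, so it is balanced across arms. Lemma 2 identifies $\eta$, and hence the joint law of $(Z,\eta)$ among controls.

Let $\ell_u(t):=t(u-1\{t<0\})$ be the quantile loss.

**Theorem 1** (Identification as quantile regression). Under the conditions of Lemma 2, the problem

$$\min_{\alpha,\beta}\ \mathbb E_0\,\ell_u(\eta-\alpha-\beta Z)$$

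has a unique solution $\{\alpha(u),\beta(u)\}$ for almost every $u\in(0,1)$. If $U$ is uniform on $(0,1)$, then

$$\Big(\alpha(U),\ \frac{\alpha(U)\{1-\alpha(U)\}}{\beta(U)}\Big)$$

has the law of $\{m_0(W),\tau(W)\}$ in the experiment. In particular,

$$\theta=\int_0^1\frac{\alpha(u)\{1-\alpha(u)\}}{\beta(u)}\,du. \tag{2}$$

The theorem holds for every model satisfying the assumptions. The hidden covariate may be discrete, continuous or mixed. In Section 3.2, the solution is $(1/4,3/4)$ below the median and $(1/2,1)$ above it, so (2) returns $0.25$.

**Corollary 1** (The effect for each image). Suppose also that $0<\eta_o<1$ almost surely. For almost every image, exactly one of the lines in Theorem 1 passes through $(Z,\eta)$. Its coefficients give $m_0(W)=\alpha$ and $\tau(W)=\alpha(1-\alpha)/\beta$.

Thus a picture taken after treatment reveals the unit's baseline risk and its conditional effect, although $\phi$ remains unknown.

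**Remark 1** (Comparison to the ratio formula). When $P_o=P_0$, the denominator of $\theta_Z$ is $\mathbb E_0(Z\eta)/\operatorname{Var}_0(Y)$ and its numerator is $\mathbb E_0Z^2$. Hence $\theta_Z=\alpha(1-\alpha)/\beta$, where $(\alpha,\beta)$ are the least squares coefficients of $\eta$ on $Z$. Formula (2) replaces least squares by quantile regression. The treatment and sample predictions, which Rambachan et al. use for efficiency, are now used for identification.

**Remark 2** (Testable implication). The proof shows that distinct quantile lines do not meet in the strip $0<\eta<1$. A crossing in the population refutes the model. The conditional quantiles of $\eta$ given $Z$ need not be linear.

**Remark 3** (Unaffected strata). Suppose Assumption 4 holds only among strata with $\tau(W)\neq0$, and that $Z\ne0$ almost surely in those strata. Then the event $\{Z\ne0\}$ is determined by $W$. One can apply Lemma 2 and Theorem 1 conditional on this event, and multiply the result by its probability.

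### 3.4 Without Ordered Effects: The Sharp Identified Set

Let $\nu$ be the law of $(Z,\eta)$ under $P_0$. Define measures $\nu_+$ and $\nu_-$ with densities $\max(z,0)$ and $\max(-z,0)$ with respect to $\nu$. They describe the excess and the deficit of treated images, and they have equal mass.

Consider a pair of points $(z,t)$ and $(z',t')$ with $z>0>z'$. Call the pair *admissible* if $t\ne t'$ and the line through it, written as $1+z=at+b(1-t)$, has $a,b\ge0$. This line meets $z=0$ at $m=(1-b)/(a-b)$. Assign the pair the cost

$$K:=(a-1)\,m\,\Big(\frac1z+\frac1{|z'|}\Big).$$

**Theorem 2** (Identification as optimal transport). Maintain only Assumptions 1 and 2 and $P_o=P_0$. Suppose $P_0(Z=0)=0$. Suppose also that the image contains noise: under $P_0$, some function of $R$ is uniform on $(0,1)$ and independent of $(Z,\eta)$. Then the identified set for $\theta$ is the interval

$$\Big\{\int K\,d\pi:\ \pi\text{ has marginals }\nu_+,\nu_-\text{ and is concentrated on admissible pairs}\Big\}.$$

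The noise condition is used only for sharpness. In Section 3.2, the couplings are the mixtures of the two pairings, so the interval is approximately $[0.25,0.39]$. Assumption 4 therefore cannot be dropped from Theorem 1.

## 4 Estimation

### 4.1 Estimation with Learned Predictions

**Assumption 5** (Regularity). For a known $c\in(0,1/4)$, we have $c\le\rho\le1/c$ and, $P_0$-almost surely,
$$c\le\eta\le1-c,\qquad |\tau(W)|\ge c,\qquad \operatorname{Var}_0(\eta\mid W)\ge c,\qquad |\Lambda|\le1/c .$$

Let $\mathbb E_n$ denote the average over $n$ independent control units.

**Algorithm 1** (Estimation).

1. Form predictions $\hat\eta_o\in[0,1]$, $\hat Z\in[-1/c,1/c]$ and $\hat\Lambda$ for each control unit, by any method.
2. Choose $\hat\rho$ to minimize $|\mathbb E_n[\hat Z\{\log(1-\hat\eta_o+s\hat\eta_o)-\hat\Lambda\}]|$ over $s\in[c,1/c]$. Set $\hat\eta=T_{\hat\rho}(\hat\eta_o)$.
3. For each $u$, choose $\{\hat\alpha(u),\hat\beta(u)\}$ measurably to minimize $\mathbb E_n\ell_u(\hat\eta-\alpha-\beta\hat Z)$.
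4. Report $\hat\theta=\int_0^1f\{\hat\alpha(u),\hat\beta(u)\}\,du$. Here $f(\alpha,\beta)$ is $\alpha(1-\alpha)/\beta$ truncated to $[-1,1]$, and $f(\alpha,0)=0$.

**Theorem 3** (Upper bound). Suppose Assumptions 1–5 hold, and let

$$\epsilon_n:=\mathbb E\Big[\mathbb E_n\big(|\hat\eta_o-\eta_o|+|\hat Z-Z|+|\hat\Lambda-\Lambda|\big)\Big]+n^{-1/2}.$$

Then $\mathbb E|\hat\theta-\theta|\le C\epsilon_n\log(2+1/\epsilon_n)$, where $C$ depends only on $c$.

The constant does not depend on $\phi$, or on the dimension or distribution of $W$. Sample splitting is not required. Individual regression quantiles can be unstable here, because $\eta$ need not have a density given $Z$. The proof shows that the set of quantile levels with a large error has small measure.

### 4.2 Prediction Error cannot be Debiased Away

For many causal parameters, a bias correction reduces prediction error of size $\epsilon$ to size $\epsilon^2$. That is impossible here, uniformly over the model.

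**Theorem 4** (Lower bound). There exist $\epsilon_0>0$, an image space, and fixed predictions $(\hat\eta_o,\hat Z,\hat\Lambda)$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, all sample sizes and every estimator $\check\theta$, there is a model satisfying Assumptions 1–5, with $c=1/100$ and $P_o=P_0$, such that

$$\sup|\hat\eta_o-\eta_o|\le\epsilon,\qquad \hat Z=Z,\qquad \hat\Lambda=\Lambda,\qquad\text{and}\qquad \mathbb E|\check\theta-\theta|\ge\epsilon/100 .$$

If all that is known about the predictions is an error bound $\epsilon\in[n^{-1/2},\epsilon_0]$, Algorithm 1 is therefore minimax optimal up to a logarithm.

## 5 Recommendations for Practice

**Step 1: Label a random sample of untreated units if possible.** Then $\rho=1$ by design, and Theorem 2 gives bounds that do not rely on ordered effects.

**Step 2: Plot predicted outcomes against predicted treatment odds.** With such a sample and accurate predictions, the points lie on a single line if the ratio formula is valid. That formula then has the advantage of needing no rate conditions. If the points spread out because of geography, use Algorithm 1 and check whether the quantile lines cross.

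**Step 3: Keep geography in the representation.** The method needs $W$ to be recoverable from the image. If recovery is imperfect but the assumptions hold for the augmented image $(R,W)$, Theorem 3 applies to that augmented image. The information lost by predicting from $R$ alone then enters through $\epsilon_n$.

Our results are limited to binary outcomes, and they exclude direct effects of treatment on the image. Theorem 3 requires effects bounded away from zero, and it does not provide a limiting distribution.

## A Identification Proofs

### A.1 Proof of Lemma 1

By Assumption 1, $W$ has the same law in both arms, and $\mathbb E_d(Y\mid W)=m_d(W)$. By stability, the density ratios of $(R,Y)$ equal those of $(W,Y)$. Using Assumption 3 for the second ratio,

$$\frac{dP_1}{dP_0}=a(W)Y+b(W)(1-Y),\qquad \frac{dP_0}{dP_o}=\frac{g(W)\,\rho^Y}{1-m_o(W)+\rho\, m_o(W)}.$$

Recall that $W$ is a function of $R$. Taking the $P_0$-expectation of the first ratio given $R$ yields the first equation in (1). Since $am_0+b(1-m_0)=1$, conditioning further on $W$ yields the second. The alternative form follows from $a-b=\tau/v$.

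The second ratio and Bayes' rule give $\eta=T_\rho(\eta_o)$ and

$$\Lambda=\log(1-\eta_o+\rho\eta_o)+\log\frac{g(W)}{1-m_o(W)+\rho\, m_o(W)}. \tag{3}$$

Given $W$, the laws of $R$ under $P_0$ and $P_o$ are mutually absolutely continuous. Since $T_\rho$ is strictly increasing, relevance implies $\operatorname{Var}_0(\eta\mid W)>0$. □

We also need a converse.

**Lemma A.1** (Constructing a model). Let $P_0$ be a law of $(R,Y)$, let $\eta=\mathbb E_0(Y\mid R)$, and let $Z$ and $W$ be functions of $R$. Suppose (1) holds for some functions $a,b\ge0$, and $\operatorname{Var}_0(\eta\mid W)>0$. Then some model satisfies Assumptions 1–3 with $P_o=P_0$, image likelihood ratio $1+Z$, and risk ratios $a,b$.

*Proof.* Give $P_1$ the density $a(W)Y+b(W)(1-Y)$ with respect to $P_0$. This density has conditional mean $1+Z$ given $R$, and conditional mean one given $W$. Hence $P_1$ is a probability law with the required image marginal, and $W$ has the same law under $P_1$ and $P_0$. The density is a function of $(W,Y)$, so stability holds.

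To complete the model, draw $W$. Then draw $Y(0)$ and $Y(1)$ given $W$ from the conditional laws of $Y$ under $P_0$ and $P_1$. Assign the group independently, leaving observational units untreated. Finally, draw $R$ from its common law given $(W,Y)$. □

### A.2 Proof of Proposition 1

By Lemma 1, $\tilde\theta=\mathbb E_0(Z\eta)=\mathbb E_0\{\tau(W)\kappa(W)\}$. The denominator of $\theta_\eta$ is
$$\operatorname{Cov}_0(\eta,Y)/\operatorname{Var}_0(Y)=\operatorname{Var}_0(\eta)/\operatorname{Var}_0(Y).$$
When $\kappa$ is constant, the law of total variance makes this $\lambda+(1-\lambda)\kappa$. This proves (i).

Let $\mu=\mathbb E_0Y$. The equation in (ii) says that $Z=t(\eta-\mu)/\{\mu(1-\mu)\}$. Since $\eta$ is nondegenerate given $W$, this line coincides with the line in (1). Evaluating both at $\eta=1$ gives $a(W)-1=t/\mu$. Hence $\theta=\mathbb E_0[\{a(W)-1\}m_0(W)]=t$. □

### A.3 Proof of Lemma 2

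The quantities $\tau$, $a-1$ and $1-b$ have the same sign. If $\operatorname{sign}\tau(w)>\operatorname{sign}\tau(w')$, then $a(w)>a(w')$ and $b(w)<b(w')$, contrary to Assumption 4. So the sign of $\tau(W)$ is almost surely a constant $\sigma$. It is nonzero because $Z$ is not almost surely zero.

We have $\mathbb E_0(|Z|\mid W)\le2$, so $\Phi$ is finite by (3) and overlap. Equations (1) and (3) give $\Phi(\rho)=0$. By dominated convergence and Lemma 1,

$$s\Phi'(s)=\mathbb E_0\{Z\,T_s(\eta_o)\}=\mathbb E_0\Big[\frac{\tau(W)}{v(W)}\operatorname{Cov}_0\{\eta,T_{s/\rho}(\eta)\mid W\}\Big]. \tag{4}$$

The covariance is positive, because $T_{s/\rho}$ is strictly increasing and $\eta$ is nondegenerate given $W$. Hence $\sigma\Phi$ is strictly increasing. □

### A.4 Proof of Theorem 1 and Corollary 1

**Step 1: Rank the strata.** Let $V:=-\sigma\{a(W)+b(W)\}$. By Assumption 4, $\sigma a(W)$ and $\sigma b(W)$ are nonincreasing, 1-Lipschitz functions of $V$. These functions extend by continuity to the support of $V$.

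Let $V_u$ be the left-continuous quantile function of $V$, and let $(a_u,b_u)$ be the corresponding risk ratios. Breaking ties with an independent random number, construct a uniform $U$ with $V=V_U$. Then $\{a(W),b(W)\}=(a_U,b_U)$, and $U$ is independent of $R$ given $W$. In particular, $\mathbb E_0(Z\mid U)=0$.

The inequalities $\sigma(a_u-1)>0>\sigma(b_u-1)$ hold for almost every $u$. By monotonicity they hold for every $u\in(0,1)$. Define

$$x:=(1,Z)^\top,\qquad \gamma_u:=\Big(\frac{1-b_u}{a_u-b_u},\ \frac1{a_u-b_u}\Big)^{\!\top}.$$

Then $\gamma_U=\{m_0(W),\,v(W)/\tau(W)\}^\top$. It remains to show that $\gamma_u$ is the unique minimizer for almost every $u$.

**Step 2: Optimality.** By (1),

$$r_u:=\eta-x^\top\gamma_u=\frac{(a_u-a_U)\eta+(b_u-b_U)(1-\eta)}{a_u-b_u}. \tag{5}$$

Hence $r_u\ge0$ when $U>u$, and $r_u\le0$ when $U\le u$. Also, $\eta=x^\top\gamma_U$.

Let $\psi_u:=u-1\{U\le u\}$, so that $\mathbb E_0(x\psi_u)=0$. Since $\ell_u(t)=\max\{ut,(u-1)t\}\ge\psi_ut$, every $\gamma\in\mathbb R^2$ satisfies

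$$\mathbb E_0\ell_u(\eta-x^\top\gamma)\ge\mathbb E_0\{\psi_u(\eta-x^\top\gamma)\}=\mathbb E_0(\psi_u\eta).$$

Equality holds if and only if, almost surely,

$$x^\top(\gamma_U-\gamma)\ge0\ \text{ on }\{U>u\},\qquad x^\top(\gamma_U-\gamma)\le0\ \text{ on }\{U\le u\}. \tag{6}$$

By (5), $\gamma_u$ satisfies (6). So the minimizers are exactly the solutions of (6).

**Step 3: Uniqueness.** Let $e_1:=(1,0)^\top=\mathbb E_0(x\mid U)$ and $p(s):=\mathbb E_0(x1\{Z>0\}\mid U=s)$. The function $p$ is bounded. Its second coordinate is positive almost everywhere, because $Z$ is nondegenerate with mean zero given $W$.

Take $u$ to be a continuity point of $s\mapsto\gamma_s$ and a Lebesgue point of $p$, with $p_2(u)>0$. Almost every $u$ qualifies. If $\gamma$ satisfies (6), then $e_1^\top(\gamma_s-\gamma)$ and $p(s)^\top(\gamma_s-\gamma)$ are nonnegative for almost every $s>u$, and nonpositive for almost every $s<u$. Averaging over shrinking intervals on each side of $u$ gives

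$$e_1^\top(\gamma_u-\gamma)=p(u)^\top(\gamma_u-\gamma)=0 .$$

The vectors $e_1$ and $p(u)$ are linearly independent, so $\gamma=\gamma_u$. This proves Theorem 1.

**Step 4: Individual images.** The two terms in the numerator of (5) have the same weak sign. If $0<\eta<1$, then $r_u=0$ if and only if $(a_u,b_u)=(a_U,b_U)$. Almost surely, $U$ is a level at which the minimizer is unique. This proves Corollary 1. The same comparison between any two levels proves the claim in Remark 2. □

### A.5 Proof of Theorem 2

We use the classical decomposition of a mean-zero law into two-point laws, familiar from Skorokhod embedding (Kallenberg, 2002, Chapter 14).

**Step 1: Every model gives a coupling.** Define $\nu_\pm^w$ in the same way as $\nu_\pm$, conditional on $W=w$. By (1) and $P_0(Z=0)=0$, these two measures have the same mass $k(w)>0$. Let

$$\pi^w:=\nu_+^w\otimes\nu_-^w/k(w),\qquad \pi:=\mathbb E_0\pi^W .$$

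Then $\pi$ has marginals $\nu_\pm$. Under $\pi^w$, both points lie on the line of stratum $w$. The pair is therefore admissible, and $(a-1)m=\tau(w)$. Moreover,

$$\int\Big(\frac1z+\frac1{|z'|}\Big)d\pi^w=P_0(Z\ne0\mid W=w)=1 .$$

Hence $\int K\,d\pi=\mathbb E_0\tau(W)=\theta$.

**Step 2: Every coupling gives a model.** Given $\pi$, draw a pair $W'$ from the probability law $(1/z+1/|z'|)\,d\pi$. Select its first or second point with probabilities proportional to $1/z$ and $1/|z'|$. The selected point has law $\nu$.

On standard Borel spaces, any conditional law can be generated from the conditioning variable and an independent uniform variable (Kallenberg, 2002, Theorem 6.10). Using the noise in the image, we can therefore construct $W'$ as a function of $R$, with $(Z,\eta)$ as the selected point.

Let $a(W')$ and $b(W')$ be the coefficients of the line through the pair. The first equation in (1) holds by construction, and the selection probabilities give $\mathbb E_0(Z\mid W')=0$. Consequently $\mathbb E_0(\eta\mid W')=m$. Relevance holds because $t\ne t'$. Lemma A.1 gives a model that matches the data and has effect $\mathbb E_0\{(a-1)m\}=\int K\,d\pi$.

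The couplings form a convex set, so the identified set is an interval. □

## B Estimation Proofs

### B.1 Proof of Theorem 3

Throughout, $C$ denotes constants that depend only on $c$. Give each control unit its own rank $U$ as in Appendix A.4, independently across units.

**Step 1: Bounds and sampling error.** Assumption 5 and left continuity give, for all $u$,

$$0\le a_u,b_u\le1/c,\qquad 4c\le|a_u-b_u|\le1/c .$$

It also gives $|Z|\le1/c$ and $\mathbb E_0(Z^2\mid W)\ge16c^3$. By (5),

$$c^2|V_U-V_u|\le|r_u|\le|V_U-V_u|/(4c). \tag{7}$$

Given $W$, the positive and negative parts of $Z$ have the same mean, which is at least $8c^4$. Since $Z$ is bounded, there is $k\in(0,1)$, depending only on $c$, such that

$$P_0(Z\ge k\mid U)\ge k,\qquad P_0(-Z\ge k\mid U)\ge k. \tag{8}$$

With $J$ ranging over intervals, define

$$\zeta:=\sup_u\|\mathbb E_n(x\psi_u)\|+\sup_{J,\pm}\big|(\mathbb E_n-\mathbb E_0)1\{U\in J,\ \pm Z\ge k\}\big|.$$

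For a uniformly bounded class with polynomial uniform covering numbers, the expected supremum of $|\mathbb E_n-\mathbb E_0|$ is $O(n^{-1/2})$. The constant depends only on those bounds (van der Vaart and Wellner, 1996, Theorem 2.14.1). The classes above are sums of bounded VC-subgraph classes, so $\mathbb E\zeta\le Cn^{-1/2}$.

**Step 2: The selection correction.** Let $\hat\Phi(s)$ be the sample average in step 2 of Algorithm 1. The function $\log(1-t+st)$ is bounded and Lipschitz for $(s,t)\in[c,1/c]\times[0,1]$. Replacing the predictions by their true values and applying the same maximal inequality gives $\mathbb E\sup_s|\hat\Phi-\Phi|\le C\epsilon_n$.

The slope of $T_{s/\rho}$ is at least $c^2$, so (4) gives $|\Phi'|\ge1/C$ on $[c,1/c]$. By the choice of $\hat\rho$, $|\Phi(\hat\rho)|\le2\sup_s|\hat\Phi-\Phi|$. Hence $\mathbb E|\hat\rho-\rho|\le C\epsilon_n$. Define

$$\Xi:=|\hat\eta-\eta|+|\hat Z-Z|,\qquad \bar\epsilon:=\mathbb E_n\Xi+\zeta .$$

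Since $T_s(t)$ is Lipschitz on the same set, $\mathbb E\bar\epsilon\le C\epsilon_n$.

We will prove the following deterministic inequality, where Leb denotes Lebesgue measure and $\hat\gamma_u:=\{\hat\alpha(u),\hat\beta(u)\}^\top$:

$$\operatorname{Leb}\{u:\|\hat\gamma_u-\gamma_u\|>t\}\le C\bar\epsilon/t\qquad\text{for all }t\in(0,1]. \tag{9}$$

**Step 3: Group the quantile levels.** Fix $t$, and let $h:=ckt$. For each integer $j$, let
$$J_j:=\{u:jh\le V_u<(j+1)h\}.$$
These intervals partition $(0,1)$, and at most $C/t$ of them are nonempty. With $B:=1+1/(4c)$, define

$$N_j:=\mathbb E_n\big[\min(1,\Xi/t)\,1\{|V_U-jh|\le h+B\Xi/c^2\}\big].$$

A unit contributes to at most $C(1+\Xi/t)$ of the $N_j$. Since $\min(1,s)(1+s)\le2s$ for $s\geq 0$,

$$\sum_jN_j\le C\bar\epsilon/t. \tag{10}$$

**Step 4: A first-order inequality.** Suppose $u\in J_j$ and $\|\hat\gamma_u-\gamma_u\|>t$. Let $\omega$ be the unit vector in the direction of $\hat\gamma_u-\gamma_u$. Put $\hat x:=(1,\hat Z)^\top$ and $\hat r:=\hat\eta-\hat x^\top(\gamma_u+t\omega)$. The slope coordinate of $\gamma_u+t\omega$ is at most $B$ in absolute value, so

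$$|\hat r-(r_u-t\,x^\top\omega)|\le B\Xi. \tag{11}$$

Along the ray from $\gamma_u$ in direction $\omega$, the sample objective is convex and has a minimizer beyond distance $t$. Its right derivative at distance $t$ is therefore nonpositive:

$$\mathbb E_n\{\hat x^\top\omega\,(\hat I-u)\}\le0 .$$

Here $\hat I\in\{0,1\}$ equals one when $\hat r<0$ and zero when $\hat r>0$. Let $I:=1\{U\le u\}$ and $G:=x^\top\omega\,(\hat I-I)$. Replacing $\hat x$ by $x$ changes the left side by at most $\mathbb E_n\Xi$. Replacing $u$ by $I$ then changes it by at most $\zeta$. Thus

$$\mathbb E_nG\le\bar\epsilon. \tag{12}$$

**Step 5: Negative terms.** If $G<0$, there are two cases.

- $x^\top\omega>0$, $I=1$ and $\hat I=0$. Then $r_u\le0\le\hat r$.
- $x^\top\omega<0$, $I=0$ and $\hat I=1$. Then $\hat r\le0\le r_u$.

In both cases, (11) gives $|r_u|+t|G|\le B\Xi$. Hence $|G|\le C\min(1,\Xi/t)$. By (7), also $|V_U-jh|\le h+B\Xi/c^2$. The negative part of $G$ therefore has sample average at most $CN_j$.

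**Step 6: Positive terms.** Let $\Delta(u)$ be the distance from $u$ to the nearer endpoint of $J_j$. By (7), every unit with $U\in J_j$ has $|r_u|\le kt/4$. Let $\varsigma=1$ if $\omega_2\ge0$, and $\varsigma=-1$ otherwise.

Suppose first that $\omega_1\ge0$. Consider the units with $U\in J_j$, $U>u$ and $\varsigma Z\ge k$. By (8), their share of the sample is at least $k\Delta(u)-\zeta$. Each has $I=0$ and $x^\top\omega\ge k(|\omega_1|+|\omega_2|)\ge k$. If it also has $B\Xi\le kt/2$, then (11) gives $\hat r<0$, and so $G\ge k$.

If $\omega_1<0$, consider instead the units with $U\in J_j$, $U\le u$ and $-\varsigma Z\ge k$. Their share obeys the same bound. Each has $I=1$ and $x^\top\omega\le-k$. If $B\Xi\le kt/2$, then $\hat r>0$, and again $G\ge k$.

The share of units with $U\in J_j$ and $B\Xi>kt/2$ is at most $CN_j$. Combining these bounds with Step 5 and (12),

$$\bar\epsilon\ge k\{k\Delta(u)-\zeta-CN_j\}-CN_j .$$

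Therefore $\Delta(u)\le C(\bar\epsilon+N_j)$.

**Step 7: Conclusion.** The last bound depends on $u$ only through $j$. So the levels in $J_j$ with error above $t$ have measure at most $C(\bar\epsilon+N_j)$. Summing over the nonempty intervals and using (10) proves (9).

The function $f$ is bounded, $\gamma_u$ is bounded, and the slope coordinate of $\gamma_u$ is at least $c$ in absolute value. Hence $|f(\gamma)-f(\gamma_u)|\le C\min(1,\|\gamma-\gamma_u\|)$ for every $\gamma$. By Theorem 1, $\theta=\int_0^1f(\gamma_u)\,du$. By (9) and Jensen's inequality,

$$\mathbb E|\hat\theta-\theta|\le C\int_0^1\min(1,C\epsilon_n/t)\,dt\le C\epsilon_n\log(2+1/\epsilon_n).\qquad\square$$

### B.2 Proof of Theorem 4

**Step 1: The baseline model.** Let $R=(Z,\xi)$. Under $P_0$, let $Z$ take the values $-1/4,0,1/4$ with probabilities $1/4,1/2,1/4$. Let $\xi$ be independent of $Z$ and uniform on $[0,1)$. Fix the predictions $\hat\eta_o=1/2+Z$, $\hat Z=Z$ and $\hat\Lambda=0$.

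In the baseline model, $W$ is constant and $\eta=\hat\eta_o$. Lemma A.1 applies with $(a,b)=(3/2,1/2)$. This model satisfies Assumptions 1–5, and $\theta=1/4$.

**Step 2: The alternatives.** Divide $[0,1)$ into $N$ equal cells, where $N$ is a multiple of three. Mark one third of the cells with each of the values $-1$, $0$ and $1$. Let $W$ be the mark of the cell containing $\xi$ if $Z\ne0$, and let $W=0$ if $Z=0$. Then $\mathbb E_0(Z\mid W)=0$ and $P_0(W=0)=2/3$.

Put $s=\epsilon/2$, $q_{\pm1}=1/3$ and $q_0=-2/3$. Keep the law of $R$ unchanged, and set

$$\eta=\tfrac12+sW+(1+sq_W)Z .$$

Then $|\eta-\hat\eta_o|\le\epsilon$. Equation (1) holds with

$$a(w)=1+\frac{1/2-sw}{1+sq_w}=\tfrac32-s\Big(w+\frac{q_w}2\Big)+O(s^2),$$

$$b(w)=1-\frac{1/2+sw}{1+sq_w}=\tfrac12-s\Big(w-\frac{q_w}2\Big)+O(s^2).$$

For small $s$, both are positive and strictly decreasing in $w$. Lemma A.1 therefore gives a model satisfying Assumptions 1–4. The smallest conditional variance of $\eta$ tends to $1/64$ as $s\to0$, and $\tau$ tends to $1/4$. So Assumption 5 holds with $c=1/100$ for small $s$. For every marking,

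$$\theta=\mathbb E_0\frac{1/4-s^2W^2}{1+sq_W}=\frac14+\frac s{12}+O(s^2),$$

because $\mathbb E_0q_W=-1/3$. This value depends on neither the marking nor $N$. Choose $\epsilon_0$ small enough that all these statements hold and $\theta\ge1/4+s/13$.

**Step 3: The data cannot distinguish the models.** Images have the same laws in all of these models. Choose the marking uniformly at random, and let $N\to\infty$ with the sample sizes fixed. With probability tending to one, the observational units occupy distinct cells. Given such images, their cells' marks converge in total variation to independent uniform draws from $\{-1,0,1\}$.

Under independent marks, the outcomes are independent given the images, with success probabilities $1/2+Z$. For $Z\ne0$, this holds because $w$ and $q_w$ both average to zero over the three marks. For $Z=0$, it holds because $W=0$. Hence the law of the data, averaged over markings, converges in total variation to the baseline law.

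Choose $N$ so that this distance is at most $1/10$. By Le Cam's two-point inequality, the baseline risk plus the average risk over markings is at least $(9/10)(s/13)$. Some model therefore has risk at least $9s/260\ge\epsilon/100$. □
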